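\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newcommand{\ra}{\rightarrow}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\ty}{\mathit{ty}}
\newcommand{\tg}{\mathit{tag}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\even}{\mathit{even}}
\newcommand{\vect}{\mathit{vec}}
\newcommand{\hastype}{\mathit{hastype}}
\newcommand{\ok}{\ \mathit{ok}}
\newcommand{\up}[2]{{\uparrow}^{#1}_{#2}}
\newcommand{\dn}[2]{{\downarrow}^{#1}_{#2}}
\newcommand{\ann}[3]{\llbracket #1\rrbracket^{#2}_{#3}}
\newcommand{\pcase}[1]{\smallskip\noindent{\it #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Translating LF Specifications into\\ a Single Simply Typed Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

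\begin{document}
\maketitle

\begin{abstract}
The Edinburgh Logical Framework (LF) is usually translated into a
simply typed setting in two steps: dependencies are erased from types,
and a recursively defined predicate then restores what was erased.
We show that the second step can be replaced by one equation.
Take an LF judgment that may contain, in any position, unknown closed
objects of given simple types.
We construct from it two pure simply typed $\lambda$-terms, with no
further unknowns, whose unifiers are exactly the substitutions that
make the judgment hold.
Their size is linear if simple type annotations are not counted.
One side labels each subterm with the type it has, and the other with
the type expected of it.
It follows that the inhabitants of an LF type, once abstracted over
the constants of the signature, are precisely the solutions of an
equation $L\,X=R\,X$.
Up to the same abstraction, LF unification problems and logic
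programming queries over a given signature become simply typed
unification problems with the same solutions.
No strictness or pattern condition is needed.
We also show that, in general, the abstraction over constants cannot
be avoided without extra unknowns, and that the equation cannot be
replaced by a matching problem or a pattern problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Edinburgh Logical Framework \cite{hhp} represents the judgments of
a formal system by dependent types and its derivations by
$\lambda$-terms.
Checking a derivation is then type checking, and finding one is the
search for an inhabitant of a type.
When the dependencies are erased, an LF term becomes a simply typed
term.
This invites us to handle LF with tools built for the simply typed
$\lambda$-calculus, above all with Huet's unification procedure
\cite{huet}.

The obstacle is that most simply typed terms are not well typed in LF.
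Felty and Miller \cite{fm} singled out the well typed ones by a
predicate, $\hastype$, defined in the logic of higher-order hereditary
Harrop formulas ($hohh$).
Snow, Baelde and Nadathur \cite{sbn} adapted this encoding to proof
search and removed some of its type checks.
Southern and Nadathur \cite{sn13} enlarged the class of
\emph{strict} variables whose checks are removed.
They also asked whether unification in LF can be exchanged freely for
unification of simply typed terms, since this is what queries with
existential variables require; see also \cite{sn14}.

Erasure alone does not permit this exchange, because an erased problem
can have unifiers that are ill typed in LF.
Existing methods therefore keep dependent typing as a separate
mechanism.
The procedures of Elliott \cite{elliott} and Pym \cite{pym} carry
dependent types through unification, as does the recent solver of
Norman and Avigad \cite{na}.
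Mazzoli and Abel \cite{ma} reduce the checking of a given term to
unification constraints, but those constraints are dependently typed.
Translations into higher-order logic restore typing through predicates
or partial equivalence relations \cite{jm,rrb}.

This paper shows that, for LF, equality of simply typed terms already
expresses dependent typing.
It makes four contributions.
\begin{enumerate}
\item We translate any LF judgment with unknown closed objects of
  given simple types into one equation between pure simply typed
  terms. The equation has no new unknowns and, apart from simple type
  annotations, has linear size. Its unifiers are exactly the
  substitutions that make the judgment hold, including the validity of
  its signature and type (Theorem~\ref{thm:main}).

\item We deduce that the inhabitants of an LF type, abstracted over
  the constants of the signature, form the solution set of an equation
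  $L\,X=R\,X$. Conversely, the closed solutions of any such equation
  are, up to a fixed wrapping, the inhabitants of an LF type
  (Theorem~\ref{thm:types}).

\item We reduce LF unification problems and queries over a given
  signature to simply typed unification, preserving the solutions up
  to the same abstraction (Theorem~\ref{thm:unif}). If solutions may
  introduce arbitrary new typed variables, solvability is still
  preserved (Corollary~\ref{cor:open}). The predicate $\hastype$
  acquires a definition without recursion (Corollary~\ref{cor:hohh}).

\item We show that the form of the equation cannot in general be
  simplified in three natural ways: by leaving the constants
  unabstracted without adding unknowns, by using matching, or by using
  patterns (Section~\ref{sec:limits}).
\end{enumerate}

A reduction that preserves only solvability exists for general
reasons, since simply typed unification can code arithmetic with the
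help of auxiliary unknowns \cite{goldfarb,bds}.
Our construction codes nothing: the unknown is the LF term itself, used
at its own simple type.
The equation cannot inspect this term and can only apply it to
arguments.

Several ingredients are borrowed.
Labelling subterms with types is familiar from encodings into
first-order logic \cite{mp}.
The maps that carry the labels through higher types have the shape of
reflection and reification in normalization by evaluation \cite{bs},
and their division between two parties resembles the treatment of
contracts in \cite{fb}.
Abstracting an unknown over constants is Miller's raising
\cite{miller92}.
The converse in the second item uses a device of Dowek \cite{dowek}.
What is new, to our knowledge, is that the two labellings agree exactly
on the well typed terms.

Section~\ref{sec:lf} presents LF and shows what erasure loses.
Section~\ref{sec:trans} defines the translation and
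Section~\ref{sec:correct} proves it correct.
Section~\ref{sec:exist} applies it to problems with existential
variables.
Section~\ref{sec:limits} establishes its limits, and
Section~\ref{sec:concl} discusses what remains open.

\section{The Logical Framework over Simply Typed Terms}\label{sec:lf}

We present LF as a typing discipline imposed on terms that are already
simply typed.
This lets us speak of an ill typed candidate for a solution in the same
language as a well typed one.

\subsection{Terms}

Simple types are built with $\ra$ from two base types, $\obj$ and
$\ty$, which are called \textit{lf-obj} and \textit{lf-type} in
\cite{sn13}.
An \emph{object type} is a simple type built from $\obj$ alone.
Every variable carries a simple type.
There are no constants, because we treat the constants of an LF
signature as variables.
Terms are identified up to $\beta\eta$-conversion, and $=$ always
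denotes this equality.
Substitutions are simultaneous and avoid capture.

Each term has a unique $\beta$-normal $\eta$-long form, which we call
its \emph{normal form}.
A term $h\,M_1\ldots M_n$ whose head $h$ is a variable is
\emph{neutral}.
Two facts follow directly from the shape of normal forms.
\begin{description}
\item[(N)] Neutral terms of the same type are equal if and only if they
  have the same head and pairwise equal arguments.
\item[(O)] Let $M$ have an object type, and suppose that every free
  variable of $M$ whose type ends in $\obj$ has an object type. Then
  only variables of object type occur in the normal form of $M$.
\end{description}

At each object type we set aside infinitely many variables as
\emph{meta-variables}.
They are the unknowns of our problems.
An \emph{instantiation} is a substitution that replaces meta-variables
by terms whose free variables are again meta-variables.
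A \emph{unifier} of an equation is an instantiation that makes its two
sides equal.

\subsection{Classifiers and Judgments}

Types and kinds are treated together as \emph{classifiers}:
\[ U,V \;:=\; \Type \;\mid\; P \;\mid\; \Pi x{:}V.U \]
Here $P$ is a term of simple type $\ty$.
The classifiers $\Type$ and $P$ are \emph{atomic}, and $Q$ ranges over
them.
Each classifier determines a simple type:
\[ \phi(\Type)=\ty, \qquad \phi(P)=\obj, \qquad
   \phi(\Pi x{:}V.U)=\phi(V)\ra\phi(U). \]
A variable declared with classifier $V$ must have simple type
$\phi(V)$.
We write $V\ra U$ for $\Pi x{:}V.U$ when $x$ is not free in $U$.

A \emph{context} $\Gamma$ is a list $x_1{:}V_1,\ldots,x_n{:}V_n$ that
declares distinct variables, none of them a meta-variable.
An expression is \emph{over} $\Gamma$ if each of its free variables is
declared in $\Gamma$ or is a meta-variable.
We require each $V_i$ to be over the declarations that precede it.
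Figure~\ref{fig:rules} defines $\Gamma\vdash M:U$ and
$\Gamma\vdash U\ok$.
A context is \emph{valid} if each $V_i$ is $\mathit{ok}$ in the
declarations that precede it.
A derivation of $\Gamma\vdash M:U$ follows the normal form of $M$, and
so that normal form cannot contain a meta-variable.

\begin{figure}[t]
\[
\frac{\Gamma,x{:}V\vdash M\,x:U \qquad x\text{ not free in }M}
     {\Gamma\vdash M:\Pi x{:}V.U}\ \textsl{abs}
\]
\[
\frac{h:\Pi x_1{:}V_1\ldots\Pi x_n{:}V_n.Q\ \in\Gamma \qquad
      \mu=[M_1/x_1,\ldots,M_n/x_n] \qquad
      \Gamma\vdash M_i:V_i\mu\ \ (1\le i\le n)}
     {\Gamma\vdash h\,M_1\ldots M_n:Q\mu}\ \textsl{app}
\]
\[
\frac{}{\Gamma\vdash\Type\ok}
\qquad\quad
\frac{\Gamma\vdash P:\Type}{\Gamma\vdash P\ok}
\qquad\quad
\frac{\Gamma\vdash V\ok \qquad \Gamma,x{:}V\vdash U\ok}
     {\Gamma\vdash\Pi x{:}V.U\ok}
\]
\caption{Typing and formation rules}\label{fig:rules}
\end{figure}

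An \emph{LF type} is a classifier in which $\Type$ does not occur.
An \emph{LF kind} has the form $\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.\Type$
with each $A_i$ an LF type.
An \emph{LF context} declares only LF types and LF kinds; we regard the
signature as its initial part.

For valid LF contexts, Figure~\ref{fig:rules} gives the usual rules for
canonical forms \cite{hhp,hl}, with successive applications collected
into one rule as in \cite{sbn-red}.
Type labels on abstractions are omitted, since they are determined by
the type and can be restored by the inverse translation of \cite{sn13}.
Thus, for a well-formed LF type $A$, we have $\Gamma\vdash M:A$ exactly
when $M$ is the erasure of a canonical LF object of type $A$, and that
object is unique.
Our grammar also permits a kind as the domain of a $\Pi$.
We use this only to fold a whole context into one classifier.

A \emph{judgment} is an expression
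\[ J \;=\; (\Gamma\vdash M\doteq N:U) \]
in which $U$, $M$ and $N$ are over $\Gamma$, and $M$ and $N$ have simple
type $\phi(U)$.
It \emph{holds} if $\Gamma$ is valid, $\Gamma\vdash U\ok$,
$\Gamma\vdash M:U$ and $M=N$.
Typing is the case in which $N$ is $M$.
Meta-variables may occur anywhere in $J$, including in $\Gamma$.

Write $\Pi\Gamma.U$ and $\lambda\Gamma.M$ for the results of binding
the variables of $\Gamma$ in order.
Only one rule applies to a $\Pi$ in each form of assertion.
Hence $J$ holds if and only if
\begin{equation}\label{eq:fold}
\vdash\Pi\Gamma.U\ok, \qquad
\vdash\lambda\Gamma.M:\Pi\Gamma.U, \qquad\text{and}\qquad
\lambda\Gamma.M=\lambda\Gamma.N .
\end{equation}

\subsection{What Erasure Loses}\label{sec:loses}

The claim about unification made in \cite{sn13} compares an LF
substitution with its erasure.
To use simply typed unification in place of LF unification, one must
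also control the unifiers that are not erasures of well typed
substitutions.
A variant of an example in \cite{sbn-red} shows the difficulty.
Declare $\nat:\Type$, $z:\nat$ and $\vect:\nat\ra\Type$, and look for
\[ F:\Pi n{:}\nat.\,\vect\,n\ra\vect\,z
   \qquad\text{such that}\qquad \lambda v.\,F\,z\,v=\lambda v.\,v. \]
Both sides have type $\vect\,z\ra\vect\,z$.
The only simply typed solution is $F=\lambda n.\lambda v.v$, which does
not have the required LF type.
So the erased problem is solvable, while the LF problem has no solution
in any context.

\section{The Translation}\label{sec:trans}

At each atomic subterm of a normal form, a type checker compares two
types.
One is computed from the head of the subterm and its arguments.
The other is demanded by the position in which the subterm stands.
We will write the first type at every position in one copy of the term
and the second at every position in another copy.
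One equation between the copies then performs all the comparisons.
The point is that each copy can be produced by substituting for
constants, an operation that makes sense for an unknown term.

\subsection{An Example}

Fix a variable $\tg:\ty\ra\obj\ra\obj$ that occurs in no context or
judgment.
We write $P\rhd u$ for $\tg\,P\,u$, and let application bind more
tightly than $\rhd$.
Figure~\ref{fig:even} shows a signature for even numbers with two
substitutions.
Under $\theta^+$, a constant labels its result.
Under $\theta^-$, it labels its arguments.

\begin{figure}[t]
\[
\begin{array}{l}
\nat:\Type \qquad z:\nat \qquad s:\nat\ra\nat \qquad \even:\nat\ra\Type\\
e_0:\even\,z \qquad e_2:\Pi n{:}\nat.\,\even\,n\ra\even\,(s\,(s\,n))
\end{array}
\]
\[\small
\begin{array}{l|l|l}
 & \theta^+ & \theta^-\\ \hline
\nat & \nat & \nat\\
z & \nat\rhd z & z\\
s & \lambda n.\,\nat\rhd s\,n & \lambda n.\,s\,(\nat\rhd n)\\
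\even & \even & \lambda n.\,\even\,(\nat\rhd n)\\
e_0 & \even\,(\nat\rhd z)\rhd e_0 & e_0\\
e_2 & \lambda n.\lambda p.\,\even\,(\nat\rhd s\,(\nat\rhd s\,n))\rhd e_2\,n\,p
    & \lambda n.\lambda p.\,e_2\,(\nat\rhd n)\,(\even\,(\nat\rhd n)\rhd p)
\end{array}
\]
\caption{A signature and its two labelling substitutions}\label{fig:even}
\end{figure}

Put $\overline0=\nat\rhd z$ and $\overline{k+1}=\nat\rhd s\,\overline k$.
For $M=e_2\,z\,e_0$ and $P=\even\,(s\,(s\,z))$ we obtain
\[ M\theta^+ \;=\;
   \even\,\overline2\rhd e_2\,\overline0\,(\even\,\overline0\rhd e_0)
   \;=\; P\theta^-\rhd M\theta^- . \]
For the ill typed term $e_2\,(s\,z)\,e_0$ the copies differ.
The last argument becomes $\even\,\overline0\rhd e_0$ under $\theta^+$
and $\even\,\overline1\rhd e_0$ under $\theta^-$.

The terms inside the labels are themselves labelled, because a
substitution has no access to the original arguments of a constant.
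The two sides label them by different rules.
The main task in the correctness proof is to show that this causes no
disagreement for well typed terms, even when types apply bound
variables of higher type.

\subsection{Translating Judgments}

Figure~\ref{fig:wrap} defines, for each classifier $U$, four terms
$\up{\pm}{U}$ and $\dn{\pm}{U}$ of simple type $\phi(U)\ra\phi(U)$.
We call them \emph{wrappers}.
A formula containing $\pm$ abbreviates two formulas, one for each sign.
The wrapper $\uparrow$ is applied to a variable where it is declared,
and $\downarrow$ is applied to a term where it is checked.
The classifier $U$ need not be well formed and may contain $\tg$.

\begin{figure}[t]
\begin{gather*}
\up{\pm}{\Type}:=\lambda v.v \qquad\qquad \dn{\pm}{\Type}:=\lambda v.v\\[2pt]
\up{+}{P}:=\lambda v.\,P\rhd v \qquad
\dn{+}{P}:=\lambda v.v \qquad
\up{-}{P}:=\lambda v.v \qquad
\dn{-}{P}:=\lambda v.\,P\rhd v\\[2pt]
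\up{\pm}{\Pi x:V.U}:=\lambda n.\lambda x.\,\up{\pm}{U}\,(n\,(\dn{\pm}{V}\,x))
\qquad
\dn{\pm}{\Pi x:V.U}:=\lambda f.\lambda y.\,
   (\lambda x.\,\dn{\pm}{U}\,(f\,x))\,(\up{\pm}{V}\,y)
\end{gather*}
\caption{The wrappers. The variables $v,n,f,y$ are fresh, $x$ is not
free in $V$, and $\lambda x$ binds the occurrences of $x$ in $U$.}
\label{fig:wrap}
\end{figure}

Put $E^\pm_U:=\lambda n.\,\dn{\pm}{U}(\up{\pm}{U}\,n)$.
Comparing $E^+_U$ with $E^-_U$ will test whether $U$ is well formed.
Given a judgment $J=(\Gamma\vdash M\doteq N:U)$, let $W=\Pi\Gamma.U$.
The \emph{translation} of $J$ is the equation $L_J=R_J$, where
\begin{align*}
L_J &:= \lambda\tg.\lambda k.\;k\;E^+_W\;(\dn{+}{W}\,(\lambda\Gamma.M)),\\
R_J &:= \lambda\tg.\lambda k.\;k\;E^-_W\;(\dn{-}{W}\,(\lambda\Gamma.N)).
\end{align*}
The only free variables of these terms are meta-variables of $J$.

Throughout, sizes do not count the simple types attached to variables.
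Each clause for $\Pi$ in Figure~\ref{fig:wrap} uses one wrapper for $V$
and one for $U$.
So $L_J$ and $R_J$, left unnormalized, have size linear in that of $J$.

\section{Correctness of the Translation}\label{sec:correct}

We first work out how the wrappers compute.
We then pass from the equation to typing by induction on normal forms,
and from typing to the equation by a logical relation.

\subsection{Computing with Wrappers}

Write $|u|$ for the result of substituting $\lambda p.\lambda v.v$ for
$\tg$ in $u$.
This operation removes all labels.

\begin{lemma}\label{lem:wrap}
Let $U$ be a classifier.
\begin{enumerate}
\item If $\tg$ is not in the domain of the substitution $\rho$, then
  $(\up{\pm}{U})\rho=\up{\pm}{U\rho}$ and
  $(\dn{\pm}{U})\rho=\dn{\pm}{U\rho}$.
\item $|\up{\pm}{U}|=|\dn{\pm}{U}|=\lambda v.v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts follow by induction on $U$.
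For the second, the atomic cases hold because $|P\rhd v|=v$.
In the case of $\Pi$, the induction hypothesis turns the two wrappers
into $\lambda n.\lambda x.\,n\,x$ and
$\lambda f.\lambda y.\,(\lambda x.f\,x)\,y$.
Each of these equals the identity.
\end{proof}

The first part gives the following equalities, in which $y$ is fresh:
\begin{align}
(\up{\pm}{\Pi x:V.U}\,n)\,a
  &= \up{\pm}{U[a/x]}\,(n\,(\dn{\pm}{V}\,a)), \label{eq:up}\\
\dn{\pm}{\Pi x:V.U}\,f
  &= \lambda y.\,\dn{\pm}{U[a/x]}\,(f\,a)
  \qquad\text{where } a=\up{\pm}{V}\,y. \label{eq:dn}
\end{align}

For a context $\Gamma$ we define substitutions $\theta^\pm_\Gamma$ on
its variables.
They are empty when $\Gamma$ is empty, and $\theta^\pm_{\Gamma,x:V}$
extends $\theta^\pm_\Gamma$ by sending $x$ to
$\up{\pm}{V\theta^\pm_\Gamma}\,x$.
Figure~\ref{fig:even} is an instance of this definition.
We drop the subscript when it is $\Gamma$.
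A classifier in a context mentions no later variable, so
$h\theta^\pm=\up{\pm}{V\theta^\pm}\,h$ for every $h{:}V$ in $\Gamma$.
For $M$ and $U$ over $\Gamma$, with $M$ of simple type $\phi(U)$, the two
labelled copies of $M$ are
\[ \ann{M:U}{\pm}{\Gamma} \;:=\; \dn{\pm}{U\theta^\pm}\,(M\theta^\pm). \]

\begin{lemma}\label{lem:unfold}
Let $\Gamma$ be a context, not necessarily valid.
The following hold for terms and classifiers over $\Gamma$ of matching
simple types.
\begin{enumerate}
\item $|M\theta^\pm|=M$ and $|\ann{M:U}{\pm}{\Gamma}|=M$.
\item $\ann{M:\Pi x{:}V.U}{\pm}{\Gamma}
   =\lambda x.\,\ann{M\,x:U}{\pm}{\Gamma,x:V}$, for $x$ not declared in
  $\Gamma$.
\item If $h:\Pi x_1{:}V_1\ldots\Pi x_n{:}V_n.Q$ is in $\Gamma$ and
  $\mu=[M_1/x_1,\ldots,M_n/x_n]$, then
  \[ (h\,M_1\ldots M_n)\theta^\pm \;=\;
     \up{\pm}{Q\mu\theta^\pm}\,
     \bigl(h\ \ann{M_1:V_1\mu}{\pm}{\Gamma}\ldots
              \ann{M_n:V_n\mu}{\pm}{\Gamma}\bigr). \]
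\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wrap}(2), $|x\theta^\pm|=x$ for each $x$ declared in
$\Gamma$.
Since $\tg$ is not free in $M$, we get $|M\theta^\pm|=M$.
A second use of Lemma~\ref{lem:wrap}(2) completes part 1.

Part 2 is (\ref{eq:dn}) with $y$ renamed to $x$.
Here we use the fact that $\theta^\pm$ followed by
$[\up{\pm}{V\theta^\pm}\,x/x]$ is $\theta^\pm_{\Gamma,x:V}$.

For part 3, choose the $x_i$ fresh.
Expand $h\theta^\pm$ and apply (\ref{eq:up}) once for each argument
$M_i\theta^\pm$.
The classifiers that arise are those displayed, because $\theta^\pm$
followed by $[M_1\theta^\pm/x_1,\ldots,M_n\theta^\pm/x_n]$ agrees with
$\mu$ followed by $\theta^\pm$.
\end{proof}

\subsection{From the Equation to Typing}

Neither lemma of this subsection assumes that the context or the
classifier is well formed.

\begin{lemma}\label{lem:sound}
Let $U$, $M$ and $N$ be over $\Gamma$.
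If $\ann{M:U}{+}{\Gamma}=\ann{N:U}{-}{\Gamma}$, then $M=N$ and
$\Gamma\vdash M:U$.
\end{lemma}
\begin{proof}
Removing the labels gives $M=N$, by Lemma~\ref{lem:unfold}(1).
So we may replace $N$ by $M$ in the hypothesis.
We derive $\Gamma\vdash M:U$ by induction on the size of the normal form
of $M$, for all $\Gamma$ and $U$ at once.

\pcase{$U$ is $\Pi x{:}V.U'$.}
By Lemma~\ref{lem:unfold}(2), the hypothesis holds for $M\,x$ and $U'$
in the context $\Gamma,x{:}V$.
The normal form of $M\,x$ is the body of the normal form of $M$.
The induction hypothesis and the rule \textsl{abs} give the result.

\pcase{$U$ is atomic and the head of $M$ is a meta-variable.}
Meta-variables have object types, so $\phi(U)=\obj$ and $U$ is a term
$P$.
The hypothesis reads $M\theta^+=P\theta^-\rhd M\theta^-$.
The left side is headed by the meta-variable and the right side by
$\tg$.
By (N), this case cannot occur.

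\pcase{$U$ is atomic and the head of $M$ is declared in $\Gamma$.}
Let the normal form of $M$ be $h\,M_1\ldots M_n$.
Then $\Gamma$ contains $h:\Pi x_1{:}V_1\ldots\Pi x_n{:}V_n.Q$ with
$\phi(Q)=\phi(U)$.
Let $\mu=[M_1/x_1,\ldots,M_n/x_n]$ and
\[ H^\pm=h\ \ann{M_1:V_1\mu}{\pm}{\Gamma}\ldots\ann{M_n:V_n\mu}{\pm}{\Gamma}. \]
We rewrite the hypothesis by Lemma~\ref{lem:unfold}(3).
If $Q$ and $U$ are both $\Type$, it becomes $H^+=H^-$.
Otherwise both are terms of type $\ty$, and it becomes
\[ Q\mu\theta^+\rhd H^+ \;=\; U\theta^-\rhd H^-. \]
By (N) we then have $H^+=H^-$ and $Q\mu\theta^+=U\theta^-$.
Removing the labels from the latter equality gives $Q\mu=U$.

In either situation $Q\mu=U$ and $H^+=H^-$.
By (N), $\ann{M_i:V_i\mu}{+}{\Gamma}=\ann{M_i:V_i\mu}{-}{\Gamma}$ for
each $i$.
The induction hypothesis gives $\Gamma\vdash M_i:V_i\mu$, and the rule
\textsl{app} gives $\Gamma\vdash M:U$.
\end{proof}

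\begin{lemma}\label{lem:form}
Let $U$ be over $\Gamma$, and let $n^+$ and $n^-$ be arbitrary neutral
terms of simple type $\phi(U)$.
If $E^+_{U\theta^+}\,n^+=E^-_{U\theta^-}\,n^-$, then $n^+=n^-$ and
$\Gamma\vdash U\ok$.
\end{lemma}
\begin{proof}
We use induction on $U$.

\pcase{$U$ is $\Type$.}
The hypothesis is $n^+=n^-$, and $\Type$ is always well formed.

\pcase{$U$ is a term $P$.}
The hypothesis is $P\theta^+\rhd n^+=P\theta^-\rhd n^-$.
Hence $n^+=n^-$ and $P\theta^+=P\theta^-$.
The second equality says that
$\ann{P:\Type}{+}{\Gamma}=\ann{P:\Type}{-}{\Gamma}$.
Lemma~\ref{lem:sound} then gives $\Gamma\vdash P:\Type$.

\pcase{$U$ is $\Pi x{:}V.U'$.}
Choose $x$ fresh and let $\Delta=\Gamma,x{:}V$.
By (\ref{eq:dn}) and (\ref{eq:up}),
\[ E^\pm_{U\theta^\pm}\,n^\pm \;=\;
   \lambda x.\;E^\pm_{U'\theta^\pm_\Delta}\,
      \bigl(n^\pm\,(E^\pm_{V\theta^\pm}\,x)\bigr). \]
The two terms $n^\pm\,(E^\pm_{V\theta^\pm}\,x)$ are neutral.
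By the induction hypothesis for $U'$, they are equal and
$\Delta\vdash U'\ok$.
By (N), $n^+=n^-$ and $E^+_{V\theta^+}\,x=E^-_{V\theta^-}\,x$.
The induction hypothesis for $V$ now gives $\Gamma\vdash V\ok$.
Therefore $\Gamma\vdash U\ok$.
\end{proof}

\subsection{From Typing to the Equation}

The rule \textsl{app} substitutes terms into classifiers, so in this
direction we need an invariant that survives substitution.
We define a relation $\approx_U$ on all terms of simple type $\phi(U)$,
including those that contain $\tg$:
\begin{align*}
u\approx_{\Type}v &\iff u=v,\\
u\approx_{P}v &\iff u=P\rhd v,\\
u\approx_{\Pi x:V.U}v &\iff u\,a\approx_{U[b/x]}v\,b
   \ \text{ whenever } a\approx_V b.
\end{align*}
We also define a relation $\approx$ between classifiers that have the
same simple type.
We put $\Type\approx\Type$ and
\begin{align*}
P\approx P' &\iff P=P',\\
\Pi x{:}V.U\approx\Pi x{:}V'.U' &\iff V\approx V',\ \text{ and }\
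   U[a/x]\approx U'[b/x]\ \text{ whenever } a\approx_{V'}b.
\end{align*}
Both definitions recur on the simple type, which substitution does not
change.

\begin{lemma}\label{lem:reify}
Suppose that $W\approx W'$.
\begin{enumerate}
\item $\up{+}{W}\,n\approx_{W'}\up{-}{W'}\,n$ for every term $n$ of
  simple type $\phi(W)$.
\item If $u\approx_{W'}v$, then $\dn{+}{W}\,u=\dn{-}{W'}\,v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the two parts together by induction on $\phi(W)$.

\pcase{$W$ is atomic.}
For $\Type$, all wrappers are identities and the relation is equality.
Otherwise $W=W'=P$.
Part 1 then says that $P\rhd n=P\rhd n$.
In part 2, the assumption and the conclusion both say that $u=P\rhd v$.

\pcase{$W$ is $\Pi x{:}V.U$ and $W'$ is $\Pi x{:}V'.U'$.}
For part 1, let $a\approx_{V'}b$.
Since $V\approx V'$, part 2 of the induction hypothesis shows that
$\dn{+}{V}\,a$ and $\dn{-}{V'}\,b$ are the same term $d$.
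Since $U[a/x]\approx U'[b/x]$, part 1 of the induction hypothesis gives
\[ \up{+}{U[a/x]}\,(n\,d)\;\approx_{U'[b/x]}\;\up{-}{U'[b/x]}\,(n\,d). \]
By (\ref{eq:up}), these terms are $(\up{+}{W}\,n)\,a$ and
$(\up{-}{W'}\,n)\,b$, as required.

For part 2, take a fresh variable $y$, and put $a=\up{+}{V}\,y$ and
$b=\up{-}{V'}\,y$.
Part 1 of the induction hypothesis gives $a\approx_{V'}b$.
Hence $u\,a\approx_{U'[b/x]}v\,b$ and $U[a/x]\approx U'[b/x]$.
Part 2 of the induction hypothesis gives
$\dn{+}{U[a/x]}\,(u\,a)=\dn{-}{U'[b/x]}\,(v\,b)$.
We abstract $y$ on both sides and use (\ref{eq:dn}).
\end{proof}

\begin{lemma}\label{lem:fund}
Let $\rho$ and $\rho'$ be substitutions on the variables of $\Gamma$
such that $x\rho\approx_{V\rho'}x\rho'$ for every $x{:}V$ in $\Gamma$.
\begin{enumerate}
\item If $\Gamma\vdash M:U$, then $M\rho\approx_{U\rho'}M\rho'$.
\item If $\Gamma\vdash U\ok$, then $U\rho\approx U\rho'$.
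\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x$ is fresh and $a\approx_{V\rho'}b$.
Extend $\rho$ by $x\mapsto a$ and $\rho'$ by $x\mapsto b$.
The extended pair satisfies the hypothesis for $\Gamma,x{:}V$, because
$x$ occurs neither in $\Gamma$ nor in $V$.
We now prove part 1 by induction on the derivation.

\pcase{The last rule is \textsl{abs}.}
The classifier is $\Pi x{:}V.U'$.
Given $a\approx_{V\rho'}b$, apply the induction hypothesis to the
premise and the extended pair.
It yields $(M\rho)\,a\approx_{U'\rho'[b/x]}(M\rho')\,b$, which is what
the definition asks for.

\pcase{The last rule is \textsl{app}.}
By assumption, $h\rho$ and $h\rho'$ are related at
$(\Pi x_1{:}V_1\ldots\Pi x_n{:}V_n.Q)\rho'$, where we take the $x_i$
fresh.
By the induction hypothesis, $M_i\rho\approx_{V_i\mu\rho'}M_i\rho'$ for
each $i$.
Moreover,
\[ V_i\mu\rho'=V_i\rho'[M_1\rho'/x_1,\ldots,M_{i-1}\rho'/x_{i-1}], \]
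and $Q\mu\rho'$ is obtained from $Q\rho'$ in the same way.
Using the clause for $\Pi$ once for each argument, we find that
$(h\,M_1\ldots M_n)\rho$ and $(h\,M_1\ldots M_n)\rho'$ are related at
$Q\mu\rho'$.

\smallskip
Part 2 is also proved by induction on the derivation.
The case of $\Type$ is immediate.
For a term $P$, part 1 applied to $\Gamma\vdash P:\Type$ gives
$P\rho=P\rho'$.
For $\Pi x{:}V.U'$, the first premise gives $V\rho\approx V\rho'$.
The second premise, with the extended pair, gives
$U'\rho[a/x]\approx U'\rho'[b/x]$ whenever $a\approx_{V\rho'}b$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
For every judgment $J$ and every instantiation $\sigma$,
\[ L_J\,\sigma=R_J\,\sigma \qquad\text{if and only if}\qquad
   J\sigma\text{ holds.} \]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:wrap}(1), $L_J\sigma=L_{J\sigma}$ and
$R_J\sigma=R_{J\sigma}$.
So it is enough to show, for every judgment $J$, that $L_J=R_J$ if and
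only if $J$ holds.
Let $J=(\Gamma\vdash M\doteq N:U)$, and put $W=\Pi\Gamma.U$,
$M_0=\lambda\Gamma.M$ and $N_0=\lambda\Gamma.N$.
By (N), the equation $L_J=R_J$ is equivalent to
\begin{equation}\label{eq:two}
E^+_W=E^-_W \qquad\text{and}\qquad \dn{+}{W}\,M_0=\dn{-}{W}\,N_0 .
\end{equation}
We apply the preceding lemmas in the empty context, where the
substitutions $\theta^\pm$ are empty.

\pcase{Soundness.}
Assume (\ref{eq:two}).
Apply both sides of the first equality to a fresh variable.
Lemma~\ref{lem:form} then gives $\vdash W\ok$.
From the second equality, Lemma~\ref{lem:sound} gives $M_0=N_0$ and
$\vdash M_0:W$.
By (\ref{eq:fold}), $J$ holds.

\pcase{Completeness.}
Assume that $J$ holds.
By (\ref{eq:fold}) and Lemma~\ref{lem:fund}, we have $W\approx W$ and
$M_0\approx_W N_0$.
Lemma~\ref{lem:reify}(2) gives the second equality of (\ref{eq:two}).
For a fresh variable $n$, Lemma~\ref{lem:reify}(1) gives
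$\up{+}{W}\,n\approx_W\up{-}{W}\,n$.
Lemma~\ref{lem:reify}(2) then gives $E^+_W\,n=E^-_W\,n$, and the first
equality follows.
\end{proof}

When $J$ has no meta-variables, the theorem reduces the checking of a
signature, a type and a term, all of them already simply typed, to one
test of $\beta\eta$-equality.
When meta-variables stand for omitted objects in the signature or the
type, the unifiers are exactly the correct reconstructions of those
objects.

The second base type is only a convenience.
Renaming $\ty$ to $\obj$ does not affect whether two terms of the same
type are equal.
By (O), it does not affect the possible instantiations either.
So the equation may be read in the pure calculus with one base type.

We can now see how the candidate $F=\lambda n.\lambda v.v$ of
Section~\ref{sec:loses} is rejected.
Its two labelled copies at the required type are
\[ \lambda n.\lambda v.\ \vect\,(\nat\rhd n)\rhd v
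   \qquad\text{and}\qquad
   \lambda n.\lambda v.\ \vect\,(\nat\rhd z)\rhd v, \]
and these differ.

\section{Treating Existential Variables}\label{sec:exist}

In this section $\Sigma$ is a valid LF context.
We write $\vec c$ for the list of its object constants, that is, of the
variables that it declares with LF types.
A \emph{$\Sigma$-term} is a term whose free variables are all declared
in $\Sigma$.

An instantiation cannot mention $\vec c$, so we write an unknown
$\Sigma$-term as $X\,\vec c$.
For a $\Sigma$-term $S$ of object type, let $\widehat S=\lambda\vec c.S$.
This term is closed by (O).
The map $S\mapsto\widehat S$ is a bijection onto the closed terms of the
corresponding simple type, with inverse $T\mapsto T\,\vec c$.

\subsection{Types as Solution Sets}

\begin{theorem}\label{thm:types}
\leavevmode
\begin{enumerate}
\item Let $A$ be an LF type with $\Sigma\vdash A\ok$. There are closed
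  terms $L$ and $R$, of size linear in that of $\Sigma$ and $A$, such
  that the solutions of $L\,X=R\,X$ are exactly the terms $\widehat S$
  with $\Sigma\vdash S:A$.
\item Let $L$ and $R$ be closed terms of an object type $\tau\ra\tau'$.
  There is a valid LF context, with a type $r$ and a constant $k$, in
  which the inhabitants of $r$ are exactly the terms
  $k\,T\,(\lambda u.u)$ with $T$ closed and $L\,T=R\,T$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, let $J=(\Sigma\vdash X\,\vec c\doteq X\,\vec c:A)$.
Obtain $L$ and $R$ by abstracting $X$ from $L_J$ and $R_J$.
By Theorem~\ref{thm:main}, $T$ is a solution if and only if
$\Sigma\vdash T\,\vec c:A$.
In that case $S=T\,\vec c$ contains no meta-variable, and
$T=\widehat S$.

For part 2, write $\tau^*$ for the LF type obtained from $\tau$ by
replacing $\obj$ with a type constant $i$.
Take the context
\[ i:\Type,\quad r:\Type,\quad e:(\tau')^*\ra\Type,\quad
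   k:\Pi x{:}\tau^*.\,\bigl(e\,(L\,x)\ra e\,(R\,x)\bigr)\ra r. \]
A term of object type whose free variables are declared with starred
types has its own starred type, by induction on its normal form.
It follows that the context is valid and that the terms listed inhabit
$r$.

Conversely, an inhabitant of $r$ must be $k\,T\,(\lambda u.D)$, where
$T$ has type $\tau^*$ and $D$ has type $e\,(R\,T)$ under the assumption
$u:e\,(L\,T)$.
Every atomic type in the derivation for $T$ is $i$.
So $k$ does not occur in $T$, and $T$ is closed.
The only possible head for $D$ is $u$.
Hence $D=u$ and $L\,T=R\,T$.
\end{proof}

For a base type $P$, the equation in part 1 has a simple operational
reading.
After we remove the outer binders and the component that checks
formation, it is
\[ X\,(\vec c\,\theta^+) \;=\; P\theta^-\rhd X\,(\vec c\,\theta^-). \]
The head $\tg$ of the right side is a bound variable, so Huet's
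procedure cannot imitate it.
It must project, putting
$X=\lambda\vec c.\,c\,(X_1\vec c)\ldots(X_n\vec c)$ for some constant $c$.
By Lemma~\ref{lem:unfold}(3), the equation then splits into one equation
between the labelled forms of $P$ and of the target type of $c$, and one
typing equation for each argument.
These are the obligations that arise from backchaining on $c$.

\subsection{Unification and Queries}

An \emph{LF problem} over $\Sigma$ consists of declarations
$x_1{:}A_1,\ldots,x_n{:}A_n$ of existential variables and of constraints
$M_j\doteq N_j:B_j$ for $1\le j\le m$.
The $A_i$ and $B_j$ are LF types.
All these expressions may mention the existential variables and the
variables of $\Sigma$, but no others.
A \emph{solution in $\Sigma$} is a substitution
$\mu=[S_1/x_1,\ldots,S_n/x_n]$ of $\Sigma$-terms for which all the
judgments
\begin{equation}\label{eq:sol}
\Sigma\vdash S_i\doteq S_i:A_i\mu
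\qquad\text{and}\qquad
\Sigma\vdash M_j\mu\doteq N_j\mu:B_j\mu
\end{equation}
hold.
For a well-formed problem, this says that $\mu$ is a well typed unifier.
A logic programming query is the case $m=0$, in which $A_n$ is the goal
and $x_n$ stands for its proof.

\begin{theorem}\label{thm:unif}
From an LF problem over $\Sigma$ with $n$ existential variables one can
construct a simply typed equation in unknowns $X_1,\ldots,X_n$ whose
solutions are exactly the tuples $(\widehat S_1,\ldots,\widehat S_n)$
such that $[S_1/x_1,\ldots,S_n/x_n]$ is a solution in $\Sigma$.
Its size is at most quadratic in that of $\Sigma$ and the problem.
\end{theorem}
\begin{proof}
Let $J_1,\ldots,J_{n+m}$ be the judgments (\ref{eq:sol}) with
$X_i\,\vec c$ in place of each $S_i$.
Take the equation
\[ \lambda k.\,k\,L_{J_1}\ldots L_{J_{n+m}}
   \;=\; \lambda k.\,k\,R_{J_1}\ldots R_{J_{n+m}} . \]
By (N) and Theorem~\ref{thm:main}, $\sigma$ unifies it if and only if
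every $J_l\sigma$ holds.
The first $n$ of these conditions force each $(X_i\sigma)\,\vec c$ to be
a $\Sigma$-term $S_i$, so that $X_i\sigma=\widehat S_i$.
The conditions are then exactly (\ref{eq:sol}).
Each judgment contains one copy of $\Sigma$, and each occurrence of an
existential variable contributes one copy of $\vec c$.
This gives the size bound.
\end{proof}

Unification procedures for LF also allow an answer to contain new
variables of arbitrary LF types.
Call a problem \emph{solvable} if it has a solution in some valid
context $\Sigma,\Theta$, where $\Theta$ declares only LF types.
Let $\Sigma^g$ extend $\Sigma$ with a fresh constant
$g_a:\Pi\vec y{:}\vec C.\,a\,\vec y$ for each type constant
$a:\Pi\vec y{:}\vec C.\Type$.

\begin{corollary}\label{cor:open}
An LF problem over $\Sigma$ is solvable if and only if the equation that
Theorem~\ref{thm:unif} gives for it over $\Sigma^g$ has a unifier.
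\end{corollary}
\begin{proof}
The context $\Sigma^g$ is one of the permitted extensions, so it is
enough to turn a solution in $\Sigma,\Theta$ into one in $\Sigma^g$.
We use two standard properties of LF \cite{hhp,hl}.
Judgments are preserved when valid declarations are added to the
context.
They are also preserved when a declared variable is replaced throughout
by an object of its type.

By the first property we have a solution in $\Sigma^g,\Theta$.
The first declaration of $\Theta$ has the form
$w:\Pi\vec z{:}\vec D.\,a\,\vec N$.
This type is inhabited in $\Sigma^g$ by $\lambda\vec z.\,g_a\,\vec N$,
because \textsl{app} has the same premises for $g_a\,\vec N$ as for
$a\,\vec N$.
The problem does not mention $w$.
So substituting this inhabitant for $w$ gives a solution with a shorter
$\Theta$, and we repeat until $\Theta$ is empty.
\end{proof}

\subsection{A Definition of $\hastype$ without Recursion}

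In the translations of \cite{sbn,sn13}, the variables of $\Sigma$ become
$hohh$ constants, and each object constant contributes a clause for
$\hastype$.
Theorem~\ref{thm:main} gives a different program for queries at base
types over $\Sigma$.
For each type constant $a$ with $n$ arguments, let
\[ J_a=\bigl(\Sigma\vdash X\,\vec c\doteq X\,\vec c:
              a\,(Y_1\vec c)\ldots(Y_n\vec c)\bigr). \]
Let $\mathit{eq}_a$ be a new predicate, and take the two clauses
\begin{gather*}
\forall Z.\ \mathit{eq}_a\,Z\,Z,\\
\forall X\,\forall Y_1\ldots\forall Y_n.\ \
  \mathit{eq}_a\,L_{J_a}\,R_{J_a}\ \supset\
  \hastype\,(X\,\vec c)\,(a\,(Y_1\vec c)\ldots(Y_n\vec c)).
\end{gather*}
The names from $\Sigma$ are constants in the head of the second clause,
but they are bound inside $L_{J_a}$ and $R_{J_a}$.

\begin{corollary}\label{cor:hohh}
Let $M$ and $P$ be $\Sigma$-terms of simple types $\obj$ and $\ty$.
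The goal $\hastype\,M\,P$ follows from these clauses if and only if
$\Sigma\vdash P:\Type$ and $\Sigma\vdash M:P$.
\end{corollary}
\begin{proof}
Write $P=a\,S_1\ldots S_n$.
The goal is derivable exactly when some terms $T,T_1,\ldots,T_n$ solve
$L_{J_a}=R_{J_a}$ and satisfy $T\,\vec c=M$ and $T_i\,\vec c=S_i$.
By the argument for (O), the only constants that can occur in these
terms are object constants.
Within the equation they behave as free variables of object type, so we
may treat them as meta-variables.
By Theorem~\ref{thm:main}, the terms solve the equation exactly when the
corresponding instance of $J_a$ holds.
This forces them to be closed, so $T=\widehat M$ and
$T_i=\widehat S_i$.
For these terms, the instance of $J_a$ holds exactly when
$\Sigma\vdash P:\Type$ and $\Sigma\vdash M:P$.
\end{proof}

\section{Limits on the Form of the Equation}\label{sec:limits}

The equation of Theorem~\ref{thm:types} abstracts its unknown over the
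constants, has the unknown on both sides, and applies it to arguments
that are not variables.
We consider these features in turn.

\begin{proposition}\label{prop:raise}
Consider an equation whose only unknown $X$ has simple type $\obj$.
Treat its other free variables as constants, and allow them in
solutions.
If the equation has two different solutions, then every term of type
$\obj$ is a solution.
\end{proposition}
\begin{proof}
Suppose that the normal forms of the two sides differ.
Choose corresponding subterms of base type that have different heads,
while the heads above them agree.
Substituting a normal form of base type for $X$ creates no redex.
So a solution $S$ must make these two subterms equal.
One of them is therefore $X$, and the other is a term $D\neq X$ with
$S=D[S/X]$.
By comparing sizes, we see that $X$ does not occur in $D$.
Hence $S=D$, and there is at most one solution.
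\end{proof}

Thus, without abstraction over constants or extra unknowns, no equation
describes even the type $\nat$ of Figure~\ref{fig:even}.

The next two results allow extra unknowns.
Say that an equation in $X,Y_1,\ldots,Y_l$ \emph{defines} a type $A$ if
the values of $X$ in its closed solutions are exactly the terms
$\widehat S$ with $\Sigma\vdash S:A$.
A \emph{matching problem} is an equation with one closed side.

\begin{proposition}\label{prop:match}
Let $\Sigma$ declare $\nat$, $z$ and $s$ as in Figure~\ref{fig:even},
and also
\[ \mathit{num}:\nat\ra\Type,\quad
   \mathit{mk}:\Pi n{:}\nat.\,\mathit{num}\,n,\quad
   \mathit{box}:\Type,\quad
   \mathit{pack}:\Pi n{:}\nat.\,\mathit{num}\,n\ra\mathit{box}. \]
No matching problem defines the type $\mathit{box}$.
\end{proposition}
\begin{proof}
Suppose that $D=C$ defines it, with $C$ closed.
In testing equality we may identify the base types.
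Statman's finite completeness theorem \cite{statman,sd} provides a full
type hierarchy over a finite set in which any closed term with the same
type and denotation as $C$ is equal to $C$.
In this hierarchy, the Church numerals for some $i\neq j$ have the same
denotation.

Let
$T_{pq}=\lambda\vec c.\,\mathit{pack}\,(s^p\,z)\,(\mathit{mk}\,(s^q\,z))$.
This is a fixed closed term applied to the numerals for $p$ and $q$.
So $T_{ii}$ and $T_{ij}$ have the same denotation.
Some closed solution has $X=T_{ii}$.
Replacing $T_{ii}$ by $T_{ij}$ leaves the denotation of $D$ unchanged, and
so gives another solution.
But $T_{ij}\,\vec c$ is ill typed.
\end{proof}

In particular, when $X$ is the only unknown, its two occurrences in
$L\,X=R\,X$ cannot in general be reduced to one.

A \emph{pattern problem} is an equation in whose normal form every
unknown is applied only to distinct bound variables.

\begin{proposition}\label{prop:pattern}
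Let $\Sigma$ declare types $\nat$ and $\mathit{list}$ and constants
$z:\nat$, $\mathit{nil}:\mathit{list}$ and
$\mathit{len}:\mathit{list}\ra\nat$.
No pattern problem defines the type $\nat$.
\end{proposition}
\begin{proof}
The inhabitants of $\nat$ are $z$ and $\mathit{len}\,\mathit{nil}$.
A solvable pattern problem has a most general unifier $\sigma$ whose
values are again patterns \cite{miller91}.
Suppose that such a problem defines $\nat$.
The two inhabitants have different heads, so
$X\sigma=\lambda\vec c.\,H\,\vec d$ for an unknown $H$ and distinct
variables $\vec d$ among $\vec c$.
Both inhabitants arise as instances, so $\vec d$ includes $z$,
$\mathit{nil}$ and $\mathit{len}$.
Take any closed instance of $\sigma$ and change the value of $H$ to
$\lambda\vec d.\,\mathit{len}\,z$.
The result is a closed solution in which $X\,\vec c$ is the ill typed
term $\mathit{len}\,z$.
\end{proof}

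\section{Conclusion}\label{sec:concl}

We have shown that everything lost by erasing dependencies from LF can
be recovered by one equation between simply typed terms.
Over a given signature, and for unknown objects of given simple types,
inhabitation, unification and reconstruction all become simply typed
unification problems.
The solutions are the same once they are abstracted over the constants.
In this sense the exchange between the two kinds of unification that
Southern and Nadathur sought is available for every specification,
strict or not.
It requires encoding the two sides of a constraint differently.

Our results concern solution sets, and we make no claim about
efficiency.
The equations lie outside the pattern fragment, as
Proposition~\ref{prop:pattern} shows they sometimes must, and their
normal forms can be much larger than the terms that we construct.
They describe the individual solutions in a signature and do not
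produce most general answers.
In particular, we have not proved the conjecture of \cite{sn13} that
compares the operational behavior of Twelf with that of the
strictness-based translation.
It would be useful to know whether a solver that postpones the typing
equations of uninstantiated unknowns can compete with one built for LF.

Two further directions seem promising.
The first is reasoning about specifications.
By Theorem~\ref{thm:types}, quantification over the inhabitants of an LF
type is quantification over simply typed terms that satisfy an equation,
and one could look for induction principles suited to this form.
The second is polymorphism.
Our wrappers rely on the fact that substitution never changes the simple
type of a classifier.
This fails in the Calculus of Constructions, and we leave open whether
its typing relation is likewise an equation in $F_\omega$.

\end{document}
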